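# Global Convergence of Registration with Random Resampling on Smooth Closed Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study registration algorithms which draw $k$ new random data points in every iteration. The model is a smooth closed connected surface, and the data shape is a connected open part of it which cannot slide along itself. We prove that, once $k$ exceeds a threshold depending on the shapes and the sampling density, the ICP algorithm converges almost surely and linearly to an exact fit *from every initial position*. If data and model carry errors of a sufficiently small size $\sigma$, the root mean square error falls to $O(\sigma)$. For generic surfaces, exact data and $k\ge 6$, we also prove global convergence of gradient descent with arbitrarily short steps and of a regularized point-to-plane iteration, both with step size control. No restarts or artificial noise are used. The waiting time of ICP is $\exp(O(k))$, with constants that are not explicit, and exponential growth does occur. For curves in the plane, the theorem on ICP is false.

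**Keywords:** rigid registration, ICP algorithm, global convergence, random sampling, kinematics, rolling, line geometry

## 1. Introduction

Rigid registration seeks the motion which places a scan on a model surface. The standard algorithms reduce the sum of squared distances from the data points to the model. This function can have local minimizers far from the correct position, so the algorithms are regarded as local. To save time, however, many implementations use only a random part of the scan in each iteration. We show that this changes the convergence theory: under the assumptions below, no wrong position can hold the iteration forever.

*Previous Work.* The iterative closest point (ICP) algorithm is due to Besl and McKay (1992), and its point-to-plane counterpart to Chen and Medioni (1991). Pottmann et al. (2006) determined their local rates by means of kinematics and the geometry of the distance function. They examined global behavior experimentally. In their tests, at most about 40% of the initial positions led to the global minimizer.

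Random samples were used in ICP by Masuda and Yokoya (1995); see also Rusinkiewicz and Levoy (2001). Maken et al. (2019) use stochastic gradient descent. Penney et al. (2001) add noise in order to leave local minima. Global guarantees are known for different algorithms, such as the branch-and-bound method of Yang et al. (2016) and the approximation algorithms of Jubran et al. (2021). We know of no such guarantee for the ICP iteration itself on general surfaces.

Wojtowytsch (2021) proves almost sure global convergence of stochastic gradient descent, assuming that the noise can carry the iterate directly into a neighborhood of the minimizers. Our final step, which combines local contraction with recurrence, follows his pattern. His assumption is not available here, since sampling noise is bounded and may be tiny at a wrong position. With bounded noise, an iteration can be confined to a set which misses the global minimizer (Shirokoff and Zaleski, 2024). Our main task is to exclude such sets. For this we treat the samples as controls, a classical idea for Markov chains (Meyn and Tweedie, 1993, Ch. 7). One of our arguments is inspired by the controllability of rolling bodies (Li and Canny, 1990).

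*Contributions and Outline of the Present Paper.* Sections 2 and 3 fix the setting: a smooth closed model, and a connected open part of it as data shape. Section 4 treats ICP with a sufficiently large sample size. Its only further geometric assumption is that the data shape cannot slide along itself. This is the condition which gives a *local* linear rate in (Pottmann et al., 2006). We show that it already gives *global* convergence, in a form that is stable under small errors (Theorem 4). The reason is that small triangles of sample points can roll, slide, spin and overturn the scan on the model.

Section 5 treats general descent methods, for generic surfaces and exact data (Theorem 7). There the iteration is steered by samples on the intersection curve of scan and model, and no long jumps are needed. Section 6 shows that the exponential waiting time and the restriction to three-space cannot be removed. The results concern what the algorithms do in the long run. We do not claim that they compete in speed with global search.

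## 2. Kinematical Geometry and Closest Points

*Model and Data.* The model $\Phi\subset\mathbb R^3$ is a compact connected $C^\infty$ surface without boundary, with outer unit normal $n$ and signed distance function $s$. The data shape $X$ is a nonempty connected open subset of $\Phi$; we allow $X=\Phi$. It carries a probability measure $\mu$ whose density with respect to area is bounded above and below by positive constants. A *position* is a motion $\alpha\in SE(3)$. The rotational parts of $\alpha,\beta$ are called $A,B$. Unless stated otherwise, positive constants $c,C$ depend only on $\Phi,X,\mu$.

*Velocity Fields.* The velocity fields $v(z)=\bar{\mathbf c}+\mathbf c\times z$ form a six-dimensional space. Each $y\in\Phi$ defines a linear form $v\mapsto n(y)\cdot v(y)$ on it. We call six normals *independent* if their forms are independent, that is, if they do not lie in a linear line complex. We call $X$ *kinematic* if $n\cdot v=0$ on $X$ for some $v\ne0$.

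**We assume throughout that $X$ is not kinematic.** In particular $X$ is not planar, and $\|f\|^2=\int|f|^2d\mu$ defines a norm on affine maps. If $f^\top$ denotes the tangential part of $f$ on $X$, then

$$\cos\phi:=\max_{v\ne0}\|v^\top\|/\|v\|<1. \tag{1}$$

For every position, $\alpha-\mathrm{id}$ agrees with a velocity field up to $O(\|\alpha-\mathrm{id}\|^2)$ on bounded sets.

*Closest Points.* In a thin tubular neighborhood $U$ of $\Phi$, the closest point map $\pi(z)=z-s(z)\nabla s(z)$ is smooth. The kernel of $d\pi$ is spanned by $\nabla s$. Since $|n(y)\cdot(y'-y)|\le C|y'-y|^2$ for $y,y'\in\Phi$, we may choose $U$ so thin that

$$|z-y'|^2\ge s(z)^2+\tfrac12|y'-\pi(z)|^2\qquad(z\in U,\ y'\in\Phi).$$

Let $\tilde\Phi$ be a compact set within Hausdorff distance $\sigma$ of $\Phi$, and let $y$ be a closest point to $z$ in $\tilde\Phi$. Some $y'\in\Phi$ lies within $\sigma$ of $y$, and $|z-y'|\le|s(z)|+2\sigma$. Hence

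$$|y-\pi(z)|\le C\big(\sigma+\sqrt{\sigma|s(z)|}\big)\qquad(z\in U). \tag{2}$$

*Registration with Known Correspondences.* Let $w_i>0$ be weights with sum one. A minimizer $\beta$ of $\sum w_i|\beta x_i-y_i|^2$ maps the barycenter $\bar x$ to the barycenter $\bar y$. Its rotational part maximizes $\operatorname{tr}(B^TK)$, where

$$K=\sum w_i(y_i-\bar y)(x_i-\bar x)^T$$

(Horn, 1987). The singular value decomposition gives the following facts.

- If $K$ has rank two, it is a bijection between two planes. Then $B$ is the unique rotation which extends the orthogonal factor in the polar decomposition of this bijection.
- For two proper triangles, $K$ is a positive definite map followed by the linear map between the triangles. Thus $B$ maps the oriented normal of the first triangle to that of the second.
- If $K=ab^T\neq0$, the maximizers are the rotations which turn $b$ into the direction of $a$.

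## 3. Problem Formulation and Bad Positions

One iteration of *resampled ICP* with sample size $k\ge3$ proceeds as follows.

1. Draw a sample $S=(x_1,\dots,x_k)$ of independent points from $\mu$, independently of the past.
2. Compute closest points $y_i\in\Phi$ to $\alpha x_i$, where $\alpha$ is the current position.
3. Choose as next position $\alpha_+$ a minimizer of $\sum_i|\alpha_+x_i-y_i|^2$.

Ties are resolved by fixed measurable rules. The iterates are called $\alpha_0,\alpha_1,\dots$

We also allow an *error level* $\sigma\in[0,1]$. The algorithm then uses points $\tilde x_i$ with $|\tilde x_i-x_i|\le\sigma$, the pairs $(x_i,\tilde x_i)$ being independent and identically distributed. It also uses a compact model $\tilde\Phi$ within Hausdorff distance $\sigma$ of $\Phi$. Thus the model may be a fine mesh or a dense point cloud. The data may be a dense noisy point cloud, with $\tilde x_i$ its point nearest to $x_i$.

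An *exact fit* is a position with $\alpha X\subset\Phi$. Let $e(\alpha)$ be the distance from $\alpha$ to the set of exact fits. To study an exact fit $\beta$, we may replace $\Phi$ by $\beta^{-1}\Phi$ and assume $\beta=\mathrm{id}$. For a nearby exact fit $\alpha$, the normal part of $\alpha-\mathrm{id}$ is $O(\|\alpha-\mathrm{id}\|^2)$, and (1) forces $\alpha=\mathrm{id}$. So the exact fits form a compact discrete set, which is finite.

### 3.1. Good and Bad Positions

Fix $r>0$ and positive weights $w=(w_1,w_2,w_3)$ with sum one. A run of the algorithm is *$\varepsilon$-close* to $\alpha$ if $\|\alpha_0-\alpha\|<\varepsilon$, $\sigma<\varepsilon$, and $k=k_1+k_2+k_3$ for some integers with $|k_i/k-w_i|<\varepsilon$.

We call $\alpha$ *good* if there are $\varepsilon,p>0$ and $N$ such that every $\varepsilon$-close run enters $\{e<r\}$ within $N$ steps with probability at least $p^k$. Good positions form an open set containing all exact fits. Let $L$ be the closed set of the remaining, *bad* positions. Our goal is to prove $L=\emptyset$.

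A compact set of good positions has a neighborhood on which common constants $\varepsilon,p,N$ work, as one sees from a finite cover. The Markov property therefore gives our basic tool.

**Proposition 1.** *Let $\alpha$ be bad and let $\Gamma$ be a compact set of positions. Suppose that for every neighborhood $W$ of $\Gamma$ there are $\varepsilon,p>0$ such that every run $\varepsilon$-close to $\alpha$ has $\alpha_1\in W$ with probability at least $p^k$. Then $\Gamma$ contains a bad position.*

## 4. The Global Behavior of ICP

A *contact element* is a pair $(x,\alpha)$ with $x\in X$ such that $\alpha X$ is tangent to $\Phi$ at $\alpha x\in\Phi$. Contact elements form a five-dimensional manifold $Q$. It has two components $Q^\pm$, given by $An(x)=\pm n(\alpha x)$, each a circle bundle over $X\times\Phi$. Let $L_Q$ be the closed subset on which $\alpha$ is bad. We will show that $L\ne\emptyset$ implies $L_Q\ne\emptyset$, that $L_Q$ is open, and that it contains neither component.

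### 4.1. Four Moves Which Preserve Bad Positions

*Collapse.* **If $L\ne\emptyset$ and $x\in X$, then some bad $\beta$ has $\beta x\in\Phi$.**

Start near a bad position. Divide the 1-neighborhood of $\Phi$ into $M$ Borel cells of diameter less than $\delta$. Let $p_0>0$ be the measure of the $\delta$-ball around $x$. For some cell, the event that $x_i$ lies in this ball and $y_i$ in this cell has probability at least $p_0/M$. With probability at least $(p_0/M)^k$, it occurs for all $i$. Barycenters are mapped to barycenters, so then $|s(\alpha_1x)|\le2\delta+2\sigma$. Now apply Proposition 1 to the compact set $\{\beta:\beta x\in\Phi\}$.

*Three Points.* **Let $\alpha$ be bad, and let $x_1,x_2,x_3\in X$, not necessarily distinct, satisfy $\alpha x_i\in U$. Then some minimizer of $\sum w_i|\beta x_i-\pi(\alpha x_i)|^2$ is bad.**

For any small balls around the three points, the probability that $k_i$ prescribed sample points fall into the $i$th ball, for $i=1,2,3$, is at least $p^k$. By (2), the function minimized by ICP is then close to the stated one, uniformly on bounded sets. Its minimizers are bounded, so they are close to the minimizers of the stated function. Proposition 1 applies.

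Since $L$ is closed, limits of positions obtained in this way are bad too. The next two moves are such limits.

*Small Triangles.* Let $\alpha x\in U$ and $y=\pi(\alpha x)$. Assume that

$$\Lambda=d(\pi\circ\alpha)_x:T_xX\to T_y\Phi$$

is invertible. For a positive definite symmetric map $\Sigma$ of $T_xX$, let $\Pi(\alpha,x,\Sigma)$ be the position which maps $x$ to $y$ and acts on $T_xX$ by the orthogonal factor of $\Lambda\Sigma$. It depends smoothly on its arguments and forms a contact element with $x$.

**If $\alpha$ is bad, so is $\Pi(\alpha,x,\Sigma)$.** Indeed, choose $u_i\in T_xX$ with $\sum w_iu_i=0$ and $\sum w_iu_iu_i^T=\Sigma$. Use points $x_i=x+\delta u_i+O(\delta^2)$ of $X$. Then $K/\delta^2\to\Lambda\Sigma$ as $\delta\to0$, and the minimizers converge to $\Pi(\alpha,x,\Sigma)$.

*Thin Triangles.* Let $(x,\alpha)\in L_Q$ and $y=\alpha x$. Take a unit tangent vector $t$ at $y$, and put $b=n\times t$, where $n=n(y)$. Let $\kappa_X,\kappa_\Phi$ be the normal curvatures of $\alpha X$ and $\Phi$ in direction $t$, both with respect to $n$.

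For any real $\gamma$, there is a curve $z(\tau)$ on $\alpha X$ with $z(0)=y$, $z'(0)=t$ and $z''(0)=\gamma b+\kappa_Xn$. Along it, $s=(\kappa_X-\kappa_\Phi)\tau^2/2+O(\tau^3)$. Hence the curve $\pi(z(\tau))$ has first derivative $t$ and second derivative $\gamma b+\kappa_\Phi n$ at zero. Suppose that both second derivatives are nonzero, and use the three points with $\tau=-\delta,0,\delta$.

As $\delta\to0$, the matrix $K/\delta^2$ tends to a positive multiple of $t(A^{-1}t)^T$. The oriented normals of the two triangles tend to the directions of $t\times(\gamma b+\kappa_Xn)$ and $t\times(\gamma b+\kappa_\Phi n)$. The facts in Section 2 determine the limit of the minimizers:

**The position remains bad if we rotate $\alpha X$ about the line $y+\mathbb Rt$ so that $\gamma b+\kappa_Xn$ turns into the direction of $\gamma b+\kappa_\Phi n$.**

Fix $\gamma$ larger than the absolute values of all normal curvatures of $\Phi$. We call the resulting move the *tilt* about $t$. Its angle is

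$$\theta=\arctan(\kappa_\Phi/\gamma)-\arctan(\kappa_X/\gamma). \tag{3}$$

Thus $|\theta|<\pi/2$, and $\theta\neq0$ if $\kappa_X\ne\kappa_\Phi$.

### 4.2. Reaching Contact

Suppose $L\ne\emptyset$. Choose $x\in X$ with nonzero second fundamental form, so that there are at most two asymptotic directions at $x$. By collapse, some bad $\alpha$ has $\alpha x\in\Phi$. If $d(\pi\circ\alpha)$ is invertible at some point near $x$, a small triangle gives an element of $L_Q$.

Otherwise $\nabla s$ is tangent to $\alpha X$ near $\alpha x$. Its integral curves are normal lines of $\Phi$, so $\alpha X$ contains a segment of the normal at $\alpha x$. Thus $A^{-1}n(\alpha x)$, which spans the kernel of $\Lambda$, is an asymptotic direction at $x$.

Choose a unit vector $t\in T_xX$ which is neither asymptotic nor perpendicular to an asymptotic direction. Then $\Lambda t\ne0$. Use the points $x_1=x_2=x$ and $x_3=x+\delta t+O(\delta^2)$. The matrix $K/\delta^2$ tends to a positive multiple of $(\Lambda t)t^T$. A subsequence of bad minimizers therefore converges to a bad $\beta$ with $\beta x=\alpha x$ and with $Bt$ tangent to $\Phi$.

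Now $B^{-1}n(\beta x)$ is perpendicular to $t$, so it is not an asymptotic direction. Hence the first alternative holds for $\beta$. In either case, **$L_Q\ne\emptyset$.**

### 4.3. Rolling, Sliding and Spinning

Call a contact element *osculating* if $\kappa_X=\kappa_\Phi$ in all directions.

*Elements Which Do Not Osculate.* We show that such an element of $L_Q$ is an interior point. Near its base point, choose two independent smooth unit vector fields $t_1,t_2$ on $X$ such that $\kappa_X\ne\kappa_\Phi$ in the directions $At_i$. Let $b_i=n\times t_i$. For nearby $(x,\alpha)\in Q$, let $\alpha^{(i)}$ be the tilt of $\alpha$ about $At_i$, with angle $\theta_i\neq0$. Let $x_{i,\varepsilon}$ be the image of $x$ under the flow of $b_i$ at time $\varepsilon$. Consider the five families of maps which send $(x,\alpha)$ to

$$\big(x_{i,\varepsilon},\Pi(\alpha,x_{i,\varepsilon},I)\big),\qquad
\big(x_{i,\varepsilon},\Pi(\alpha^{(i)},x_{i,\varepsilon},I)\big),\qquad
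\big(x,\Pi(\alpha^{(1)},x,\Sigma_\varepsilon)\big), \tag{4}$$

where $i=1,2$, and $\Sigma_\varepsilon=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}$ in the basis $t_1,b_1$. They are smooth, and by Section 4.1 they map bad elements to bad elements.

For $\alpha^{(i)}$, the map $\Lambda$ at $x$ equals $A\operatorname{diag}(1,\cos\theta_i)$ in the basis $t_i,b_i$. Its orthogonal factor is $A$. Hence all five maps are the identity at $\varepsilon=0$.

We differentiate at $\varepsilon=0$. In the first four families, the pair $(x,\alpha x)\in X\times\Phi$ has the velocities

$$(b_i,Ab_i),\qquad(b_i,\cos\theta_i\,Ab_i),\qquad i=1,2.$$

These form a basis, since $\cos\theta_i\ne1$. The fifth family fixes this pair. It spins the scan about the normal through an angle $\psi$ with

$$\tan\psi=\varepsilon\,\frac{\cos\theta_1-1}{\cos\theta_1+1},$$

as one sees by computing the orthogonal factor of $\operatorname{diag}(1,\cos\theta_1)\Sigma_\varepsilon$. So the five velocities span the tangent space of $Q$. Compose the five maps, with independent parameters, and apply them to the given element. By the inverse function theorem, the images fill a neighborhood, which lies in $L_Q$.

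*Osculating Elements.* Let $\xi$ be a smooth vector field on $X$ with compact support and flow $x\mapsto x_\varepsilon$. The maps

$$R_\varepsilon(x,\alpha)=\big(x_\varepsilon,\Pi(\alpha,x_\varepsilon,I)\big)$$

are defined on $Q$ for small $|\varepsilon|$ and preserve $L_Q$. Their derivative at $\varepsilon=0$ is a compactly supported vector field $\hat\xi$ on $Q$ which lifts $\xi$. (It describes the rolling of the scan on the model.) Its flow at any positive or negative time $\tau$ is the limit of $(R_{\tau/l})^l$ as $l\to\infty$, by convergence of Euler's method. So this flow consists of diffeomorphisms which map $L_Q$ onto itself.

At an osculating element, $\pi(\alpha x')=\alpha x'+O(|x'-x|^3)$ for $x'\in X$, with an error $O(|x'-x|^2)$ in the first derivatives. Hence $\Pi(\alpha,x',I)=\alpha+O(|x'-x|^2)$. The $\alpha$-component of $\hat\xi$ therefore vanishes there.

Now take any $(x,\alpha)\in L_Q$. As $\alpha$ is not an exact fit, some $x'\in X$ has $\alpha x'\notin\Phi$. Since $X$ is connected, we can choose $\xi$ so that its flow carries $x$ to $x'$. If the lifted trajectory consisted of osculating elements only, the position would be constant along it, and we would get $\alpha x'\in\Phi$. So the trajectory contains an element which does not osculate. That element is an interior point of $L_Q$, and flowing back shows that $(x,\alpha)$ is one too. Thus **$L_Q$ is open.**

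*Overturning the Scan.* Being open and closed, $L_Q$ is a union of components. It does not contain $Q^+$, because $(x,\mathrm{id})$ is good.

Next, choose a tangent line of $X$, at a point $x$, with nonzero normal curvature. Let $\alpha$ be the half-turn about it. Then $(x,\alpha)\in Q^-$ and $\kappa_X=-\kappa_\Phi\ne0$ along this line. The thin triangle move with $\gamma=0$ is a second half-turn about the same line, and it yields the identity. So $\alpha$ is good, and $L_Q$ does not contain $Q^-$ either. Hence $L_Q=\emptyset$, and $L=\emptyset$ by Section 4.2.

It remains to make the constants uniform. All positions $\alpha_j$ with $j\ge1$ lie in a fixed compact set, because barycenters are mapped to barycenters. Every $k\ge3$ has a splitting with all $k_i/k\ge1/5$, and the weights with all $w_i\ge1/5$ form a compact set. A finite cover of the product of these two sets gives the following result.

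**Proposition 2.** *For every $r>0$ there are $N$ and $p,\sigma_1>0$ with this property. For all $k\ge3$, all $\sigma\le\sigma_1$ and all initial positions, resampled ICP enters $\{e<r\}$ within $N$ steps with probability at least $p^k$.*

### 4.4. Contraction near an Exact Fit

We need a local estimate which includes degenerate samples. Take the exact fit to be the identity. Write $u=\alpha-\mathrm{id}$ and $u_+=\alpha_+-\mathrm{id}$, with norms $e$ and $e_+$, and let $e$ and $\sigma$ be small. We use $\|\cdot\|_S$ for the root mean square over the sample. By (2) and Taylor expansion of $\pi$,

$$y_i-\tilde x_i=u^\top(x_i)+O\big(e^2+\sigma+\sqrt{\sigma e}\big). \tag{5}$$

Put $\Delta=\|y-\tilde x\|_S$ and $g_i=\alpha_+\tilde x_i-\tilde x_i$. Comparison with the identity gives $\|\alpha_+\tilde x-y\|_S\le\Delta$. For every sample, therefore,

$$\Delta\le C(e+\sigma),\qquad\|u_+\|_S\le\|g\|_S+2\sigma\le C(e+\sigma). \tag{6}$$

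*Representative Samples.* Fix a small $\varepsilon>0$. Call $S$ *representative* if every affine map $f$ satisfies

$$\|f\|_S\ge(1-\varepsilon)\|f\|,\qquad\|f^\top\|_S\le\|f^\top\|+\varepsilon\|f\|.$$

By Hoeffding's inequality for the entries of two Gram matrices, this fails with probability at most $C\exp(-ck)$. For representative samples and small $e$, (1) and (5) give $\Delta\le(\cos\phi+3\varepsilon)e+C_\varepsilon\sigma$.

For some velocity field $v$ we have $g_i=v(\alpha_+\tilde x_i)+O(e_+^2)$. By optimality of $\alpha_+$, the residuals $\alpha_+\tilde x_i-y_i$ are orthogonal over the sample to every velocity field. Hence

$$\|g\|_S^2=\langle y-\tilde x,g\rangle_S+\langle\alpha_+\tilde x-y,g\rangle_S\le\Delta\|g\|_S+C\Delta e_+^2.$$

So $(1-\varepsilon)e_+\le\Delta+Ce_+\sqrt\Delta+2\sigma$. Since $\Delta$ is small, a suitable choice of $\varepsilon$ gives

$$e_+\le q_1e+C\sigma\qquad\text{with a constant }q_1<1. \tag{7}$$

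*Other Samples.* Consider a triangle in $X$ with area $a$ and edge vectors $f_1,f_2$. If a rotation $B$ has unit axis vector $\mathbf a$, then $|(B-I)f_i|=\|B-I\|_{\rm op}|\mathbf a\times f_i|$. Moreover,

$$2a\le|\mathbf a\times f_1||f_2|+|f_1||\mathbf a\times f_2|.$$

It follows that $ae_+$ is at most $C$ times the largest value of $|u_+|$ at the three vertices.

Split the sample into $l=\lfloor k/3\rfloor$ disjoint triangles with areas $a_1,\dots,a_l$. By (6) and the inequality of arithmetic and geometric means,

$$e_+\le C(e+\sigma)H,\qquad H=\prod_{i=1}^la_i^{-1/l}.$$

A ball of radius $\rho$ has measure at most $C\rho^2$. Hence the $\rho$-neighborhood of a line has measure at most $C\rho$. A triangle of area at most $\tau$ either has its first edge shorter than $\sqrt\tau$, or has its third vertex within $2\sqrt\tau$ of the line of that edge. Therefore $\mathbb P(a\le\tau)\le C\sqrt\tau$ and $\mathbb E a^{-1/4}<\infty$.

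Put $m=\vartheta k$ with $\vartheta\le1/40$. Then $8m\le l$, and independence and Jensen's inequality give $\mathbb EH^{2m}\le(\mathbb Ea^{-1/4})^{8m}$. By the Cauchy–Schwarz inequality, for large $k$ the samples which are not representative contribute at most

$$C\exp\big(-c/(4\vartheta)\big)(e+\sigma)$$

to the $L^m$ norm of $e_+$. We choose $\vartheta$ so that the coefficient is less than $(1-q_1)/2$. Together with (7), this proves the local estimate.

**Proposition 3.** *There are $q<1$ and $r,\sigma_0,\vartheta,k_0,C>0$ with this property. Let $k\ge k_0$, $\sigma\le\sigma_0$ and $m=\vartheta k$. Then $m\geq2$, and for every exact fit $\beta$ and every $\alpha$ with $\|\alpha-\beta\|\le r$,*

$$\big(\mathbb E\|\alpha_+-\beta\|^m\big)^{1/m}\le q\|\alpha-\beta\|+C\sigma. \tag{8}$$

### 4.5. Conclusions on the Convergence of ICP

Put $V(\alpha)=\min(e(\alpha),r)^m$ and fix $q<q'<1$. We have $qe+C\sigma\le\max(q'e,C'\sigma)$ for a constant $C'$. With $\zeta=(C'\sigma)^m$, inequality (8) gives

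$$\mathbb EV(\alpha_+)\le q'V(\alpha)+\zeta\qquad\text{if }e(\alpha)\le r.$$

If $e(\alpha)>r$, then $V(\alpha_+)\le V(\alpha)$ trivially. In one step, therefore, the expectation never grows by more than $\zeta$.

Apply Proposition 2 with radius $r/2$, decreasing $\sigma_0$ to $\sigma_1$ if necessary. Decrease $p$ so that $\omega:=p^k/2\le1-q'$. If $e(\alpha_0)>r$, then with probability at least $p^k$ the value of $V$ is at least halved within $N$ steps. By the Markov property, for every initial position,

$$\mathbb EV(\alpha_N)\le(1-\omega)V(\alpha_0)+N\zeta.$$

Iterating, we obtain

$$\mathbb EV(\alpha_j)\le(1-\omega)^{\lfloor j/N\rfloor}r^m+2N\zeta/\omega. \tag{9}$$

For $j\ge1$, compactness gives $e(\alpha_j)\le CV(\alpha_j)^{1/m}$. We take $m$th roots in (9). Since $m=\vartheta k$, the factor $(2N/\omega)^{1/m}$ is bounded independently of $k$, and $\omega/(Nm)\ge\exp(-Ck)$. This gives (10) below.

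Now let $\sigma=0$. Then $\sum_j\mathbb Ee(\alpha_j)<\infty$, so $e(\alpha_j)\to0$ almost surely. By (8), the conditional expectation of $\|\alpha_{j+1}-\alpha_j\|$ is at most $2e(\alpha_j)$ whenever $e(\alpha_j)\le r$. Hence $\alpha_j$ converges almost surely.

For the rate, fix $j_0$ and consider $q^{-j}e(\alpha_j)$ for $j\ge j_0$. Set it to zero if $e(\alpha_i)>r$ for some $j_0\le i<j$. The result is a nonnegative supermartingale, and so it is almost surely bounded. Almost surely, for some $j_0$ it is never set to zero. We summarize.

**Theorem 4.** *Let $\Phi$ be a compact connected smooth surface without boundary. Let $X\subset\Phi$ be open, connected and not kinematic, and let $\mu$ have a density bounded above and below by positive constants. There are $k_0,\sigma_0,C>0$ and $q<1$, depending only on $\Phi,X,\mu$, such that for all $k\ge k_0$, all $\sigma\le\sigma_0$ and **every** initial position, resampled ICP satisfies*

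$$\big(\mathbb E\,e(\alpha_j)^2\big)^{1/2}\le C\exp\big(-j\exp(-Ck)\big)+C\sigma\qquad(j\ge1). \tag{10}$$

*If $\sigma=0$, then almost surely the iterates converge to an exact fit and $e(\alpha_j)=O(q^j)$.*

The order $\sigma$ in (10) is optimal, since the error may consist of a translation of all data points. For smaller samples $k\ge3$ and $\sigma=0$, Proposition 2 still gives $\liminf e(\alpha_j)=0$ almost surely.

## 5. Gradient Descent and Gauss–Newton Iteration

Section 4 used the particular form of the ICP step. We now give a second argument, which uses only descent. In this section $\sigma=0$, and $k\ge6$ is fixed. Constants may depend on $k$.

At a position $\alpha$, measure velocity fields by $|v|=\|v\circ\alpha\|$. Give $\mathbb R^k$ the averaged inner product, and put

$$d_i=s(\alpha x_i),\qquad(Jv)_i=n(y_i)\cdot v(\alpha x_i),\qquad F_S(\alpha)=\|d\|^2,\qquad G=2J^*d.$$

The operators $J$ are uniformly bounded. Where all $\alpha x_i$ lie in $U$, the field $G$ is the gradient of $F_S$.

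A *descent method* computes $\alpha_+$ measurably from $\alpha$ and a new sample $S$, subject to three conditions.

- **(D1)** For each bounded set of positions and each $\tau>0$, there is $\delta>0$ such that $|G|\ge\tau$ implies $F_S(\alpha_+)\le F_S(\alpha)-\delta$.
- **(D2)** $\|\alpha_+-\alpha\|\to0$ uniformly as $F_S(\alpha)\to0$.
- **(D3)** The iterates stay in a compact set depending only on $\alpha_0$.

### 5.1. Generic Surfaces

A *continuum* is a compact connected set with more than one point. We call $\Phi$ *generic* if every velocity field $v\ne0$ satisfies:

- **(G1)** The function $n\cdot v$ vanishes to infinite order at no point of $\Phi$.
- **(G2)** For $\alpha\ne\mathrm{id}$, it does not vanish identically on any continuum in $\Phi\cap\alpha\Phi$.

By (G1), no open piece of $\Phi$ is kinematic. Moreover, each zero of $n\cdot v$ is a regular zero of one of its partial derivatives (possibly of order zero) in a chart. So the zero set lies in countably many smooth curves and has measure zero.

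For a rotation about a tangent line, $n\cdot v$ has a regular zero at the point of tangency, and so it vanishes on an arc through that point. By (G2), $\Phi\cap\alpha\Phi$ thus has empty interior for $\alpha\ne\mathrm{id}$. In particular, the identity is the only exact fit.

To justify the name, we use the multijet transversality theorem (Golubitsky and Guillemin, 1973, Ch. II) in the following form. Take countably many semialgebraic sets of surface jets of codimension greater than two, and countably many such sets of pairs of jets of codimension greater than four. Then a residual set of embeddings has no jet in the former, and no pair of jets at distinct points in the latter. We exclude three configurations.

*Flat Zeros.* Suppose $n\cdot v$ vanishes at $y$ with all derivatives of order less than $m$, where $m\geq2$. If $v(y)\ne0$, the $m$-jet of $\Phi$ is that of the surface swept out by a plane section under the motion generated by $v$. If $v(y)=0$, then $v$ is a rotation about the normal, and the $(m-1)$-jet is rotationally symmetric. In both cases the $m$-jet depends on $O(m)$ parameters. The jet space has dimension greater than $m^2/2$, so for large $m$ the codimension exceeds two. This gives (G1).

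*Straight Segments.* A segment through $y$ imposes $m-1$ conditions on the $m$-jet, and its direction has one parameter. Taking $m=5$ excludes segments.

*Common Arcs.* Suppose (G2) fails on a continuum. Choose a point of it at which $n\cdot v$ has least order of vanishing. Nearby, write $\Phi$ as a graph over a coordinate plane, with unnormalized normal $\nu$. Some partial derivative $h$ of $\nu\cdot v$ vanishes on the continuum near this point and has $dh\ne0$. Every neighborhood of a point of a continuum contains a subcontinuum. So our continuum contains an arc of the smooth curve $h=0$.

The fixed points of $\alpha\neq\mathrm{id}$ lie on a line, and segments have been excluded. Hence some interior point $y$ of the arc differs from $x=\alpha^{-1}y$. The $m$-jet of the arc is determined by $v$ and a finite jet of $\Phi$ at $y$. Given these data, $A$ and $x$, the requirement that $\Phi$ contain the image of the arc under $\alpha^{-1}$ imposes $m$ independent conditions on its $m$-jet at $x$. There are five parameters for $v$ up to scale and three for $A$. So the pairs of jets which occur form a semialgebraic set of codimension at least $m-8$. We take $m=13$, for each of the countably many choices of derivative and coordinate plane.

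**Proposition 5.** *Generic surfaces contain a residual, and hence dense, set of embeddings of any closed connected orientable surface, in the $C^\infty$ topology.*

### 5.2. Steering by Intersection Curves

Let $\Phi$ be generic, and fix a descent method. Define the bad set $L$ as in Section 3.1, now with fixed $k$, with $\sigma=0$ and without weights. Proposition 1 remains valid.

*Descent within $L$.* Let $\alpha$ be bad, and let $S\in X^k$ satisfy $\alpha x_i\in U$ for all $i$ and $G\ne0$. For nearby positions and samples, $|G|$ is bounded below. Such samples have positive probability, and by (D1) they lead into a compact set $\{F_S\le F_S(\alpha)-\delta/2\}$. Thus **some bad position has a smaller value of $F_S$.** By (D2), it can be taken as close to $\alpha$ as we wish, provided that $F_S(\alpha)$ is small enough.

*Six Points.* **Let $\beta$ be bad. Let $x_1,\dots,x_6\in X$ satisfy $\beta x_i\in\Phi$, with independent normals at these points. If $\beta'$ is close to $\beta$, the points $x_i'\in X$ are close to $x_i$, and $\beta'x_i'\in\Phi$, then $\beta'$ is bad.**

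On a fixed small closed ball around $\beta$, the map $\alpha\mapsto(s(\alpha x_i'))_{i\le6}$ has invertible differential and is bi-Lipschitz, uniformly in the $x_i'$. Form $S$ from the $x_i'$, with repetitions. Then $\beta'$ is the only critical point of $F_S$ in the ball, and $F_S(\alpha)\ge c\|\alpha-\beta'\|^2$ there.

Minimize $F_S$ over the bad positions in the ball. The minimum is at most $F_S(\beta)$, which is small. So the minimizer lies close to the center. If it were not $\beta'$, descent within $L$ would give a smaller value inside the ball.

*Crossing Positions Are Good.* Let $\mathcal C$ be the open set of positions at which $s\circ\alpha$ takes both signs on $X$. It contains every position with a transversal intersection. These positions are the image of the connected manifold

$$\{(x,y,A)\in X\times\Phi\times SO(3):An(x)\ne\pm n(y)\}.$$

Any position with $\alpha x\in\Phi$ can be made transversal by a slight rotation about $\alpha x$. So $\mathcal C$ is connected and has the identity in its closure. In particular, it contains good positions.

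We claim that $L\cap\mathcal C$ is open. Let $\alpha$ belong to it. Let $Z\subset X$ consist of the points in whose every neighborhood $s\circ\alpha$ takes both signs. The zero set of $s\circ\alpha$ has empty interior, so the closed set $Z$ disconnects $X$. A closed set which disconnects a connected surface contains a continuum, since otherwise it would have dimension zero (Hurewicz and Wallman, 1941, Ch. IV).

By (G2), no $n\cdot v$ with $v\ne0$ vanishes on $\alpha Z$. Thus $\Phi$ has six independent normals at points $\alpha x_i$ with $x_i\in Z$. For $\alpha'$ close to $\alpha$, the intermediate value theorem gives zeros of $s\circ\alpha'$ close to each $x_i$. The six-point statement shows that $\alpha'$ is bad.

So $L\cap\mathcal C$ is open and closed in $\mathcal C$, and is not all of it. Therefore **$L\cap\mathcal C=\emptyset$.**

*Reaching a Crossing Position.* Suppose $L\ne\emptyset$. Fix $x\in X$, and let $\alpha$ minimize $|s(\alpha x)|$ on $L$. Assume that the minimum $\rho$ is positive. As in the collapse move, for all starts near $\alpha$ there is a uniformly positive probability that all sample points are near $x$ and all foot points lie in one small cell. The mean residual vector then has length at least $\rho/2$, so $|G|\ge\rho$. Condition (D1) and Proposition 1 now contradict minimality. Hence $\alpha x\in\Phi$.

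Choose six points with independent normals in a very small disk $D\subset X$ around $x$, and form $S$ from them. Let $\beta$ minimize $F_S$ on $L$. Since $F_S(\beta)\le F_S(\alpha)\le(\operatorname{diam}D)^2$, the disk $\beta D$ lies in $U$, and the normals at its foot points are nearly parallel.

By descent within $L$, we have $G=0$ at $\beta$. Testing with translations gives $\sum d_in(y_i)=0$. The $d_i$ cannot take both signs, because $\beta\notin\mathcal C$. So they all vanish. For the same reason, $\beta X$ is tangent to $\Phi$ at the six points, and hence the normals of $\Phi$ there are independent.

By the implicit function theorem, the six equations $s(\beta'x_i')=0$ have a smooth solution $\beta'$ near $\beta$, as a function of the nearby points $x_i'\in X$. The six-point statement shows that all these solutions are bad. None is a crossing position, so each is tangential at its six points. Differentiating the equations now shows that $\beta'$ is constant. Thus $\beta$ maps a neighborhood of $x_1$ into $\Phi$. This forces $\beta=\mathrm{id}$, a contradiction.

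Hence $L=\emptyset$, and a finite cover of the compact set in (D3) gives the next result.

**Proposition 6.** *Let $\Phi$ be generic, $k\ge6$ and $\sigma=0$. For every descent method, every $\alpha_0$ and every $r>0$, there are $N$ and $p>0$ such that, from each position of the run, the set $\{e<r\}$ is entered within $N$ steps with probability at least $p$.*

### 5.3. Two Algorithms

We consider the directions

$$v=-\eta G\qquad\text{and}\qquad v=-(J^*J+\nu I)^{-1}J^*d,\quad\nu=\|d\|, \tag{11}$$

with $v=0$ if $d=0$. The first is gradient descent with step size $\eta\le1/2$. The second is the iteration of Chen and Medioni with Levenberg–Marquardt regularization. This choice of $\nu$ is taken from (Fan and Yuan, 2005).

Let $b$ be the $\mu$-barycenter of $\alpha X$, and let $\mathbf c$ be the angular velocity vector of $v$. The position $\alpha^\lambda$ arises from $\alpha$ by the rotation about $b$ with rotation vector $\lambda\mathbf c$, followed by the translation $\lambda v(b)$. We put $\alpha_+=\alpha^\lambda$, where $\lambda$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ satisfying the Armijo rule

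$$F_S(\alpha^\lambda)\le F_S(\alpha)+\tfrac14\lambda\langle G,v\rangle. \tag{12}$$

*Both Are Descent Methods.* Keeping the foot points fixed gives, on bounded sets of positions,

$$F_S(\alpha^\lambda)\le F_S(\alpha)+\lambda\langle G,v\rangle+C\lambda^2|v|^2.$$

For gradient descent, (D1) and (D2) follow at once. For the second method, $-\langle G,v\rangle$ is at least $2\nu|v|^2$ and at least $c|G|^2$. Also $\nu\ge c|G|$. So $\lambda\ge c\nu$, and the decrease is at least $c|G|^3$, which is (D1). The bound $\|(J^*J+\nu I)^{-1}J^*\|\le1/(2\sqrt\nu)$ gives $|v|\le\sqrt\nu$, which is (D2).

For (D3), note that translations are orthogonal to rotations about $b$, and that the mean residual vector is $b+O(1)$. For gradient descent, this gives $v(b)=-2\eta(b+O(1))$. For the second method, $|v|\le C$ everywhere, and testing its linear system with translations gives $\nu v(b)=-(b+O(1))$. For large $|b|$ we have $\nu\ge1$, so in both methods the new barycenter is a convex combination of $b$ and a point of a fixed ball. For bounded $|b|$, the step is bounded. This proves (D3).

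*Local Rates.* Let $e=\|\alpha-\mathrm{id}\|$ be small, and choose a velocity field $v^*$ with $\mathrm{id}=\alpha+v^*\circ\alpha+O(e^2)$. Then

$$d=-Jv^*+O(e^2),\qquad e_+\le|\lambda v-v^*|+C(e^2+|v|^2). \tag{13}$$

Consider gradient descent with $\eta\le\eta_0$, where $\eta_0$ is so small that $2\eta_0\|J\|^2\le1$ and (12) accepts $\lambda=1$ near the identity. Then

$$e_+^2\le e^2-2\eta\|Jv^*\|^2+O(e^3).$$

By (1), $\mathbb E\|Jv^*\|^2\ge ce^2$. Hence $\mathbb Ee_+^2\le(1-c\eta)e^2$ in a neighborhood of the identity, whose size depends on $\eta$.

For the second method, (13) gives $|v|\le|v^*|+Ce^2/\sqrt\nu$. We use this bound if $\nu\ge e^2$, and $|v|\le\sqrt\nu$ otherwise. In both cases $|v|\le Ce$, and so $e_+\le Ce$.

Let $\ell$ be the least eigenvalue of $J^*J$ for the sample $S$ at the identity. It is almost surely positive: the zero sets of the functions $n\cdot v$ have measure zero, so each of the first six points raises the rank. Suppose $e\le c\ell^{3/2}$, with $c$ small. Then $J^*J\ge\ell/2$ at $\alpha$, and (13) gives

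$$|v-v^*|\le Ce^2/\ell,\qquad F_S(\alpha)\ge\ell e^2/4.$$

After the full step, $F_S$ is therefore at most $Ce^4/\ell^2\le F_S(\alpha)/2$. Since $-\langle G,v\rangle\le2F_S(\alpha)$, rule (12) accepts this step. Combining the cases, we get

$$e_+\le Ce\min\big(1,\ell^{-3/2}e\big). \tag{14}$$

By dominated convergence, $\mathbb Ee_+^2\le e^2/4$ for small $e$.

Both methods thus contract locally in mean square. The argument of Section 4.5 applies with $m=2$ and $\sigma=0$, and with Proposition 6 in place of Proposition 2.

**Theorem 7.** *Let $\Phi$ be a generic smooth closed connected surface. Let $X$ be any nonempty connected open part of it, with $\mu$ as in Section 2, and let $k\ge6$ and $\sigma=0$. From every initial position, the following statements hold almost surely.*

1. *Every descent method satisfies $\liminf\|\alpha_j-\mathrm{id}\|=0$.*
2. *Gradient descent with rule (12) and any fixed $\eta\in(0,\eta_0]$ converges linearly to the identity.*
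3. *The regularized Chen–Medioni iteration with rule (12) converges to the identity. It eventually satisfies the quadratic estimate*
$$\|\alpha_{j+1}-\mathrm{id}\|\le C\ell_j^{-3/2}\|\alpha_j-\mathrm{id}\|^2,$$
*where the $\ell_j>0$ are independent and identically distributed.*

## 6. Limiting Examples

We return to ICP and show that two features of Theorem 4 are necessary.

### 6.1. The Waiting Time

Let $\Phi_0$ be an ellipsoid with three different axes, let $X=\Phi_0$, and let $\mu_0$ be normalized area. The half-turn $\beta$ about an axis is an exact fit. Apply Proposition 3 to this configuration, with $r<\|\beta-\mathrm{id}\|/2$. Choose $q<q'<1$ and $0<\sigma\le\sigma_0$ with $qr+C\sigma\le q'r$.

Now deform $\Phi_0$ into a generic surface $\Phi$ by moving each point at most $\sigma$, and let $\mu$ be the image of $\mu_0$. The identity is the only exact fit for $\Phi$. Exact ICP on $\Phi$ is ICP on $\Phi_0$ with error level $\sigma$. By (8) and Markov's inequality, for $k\geq k_0$ each step leaves the ball of radius $r$ around $\beta$ with probability at most $(q')^{\vartheta k}$. Starting at $\beta$, the expected exit time is at least $\exp(ck)$.

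### 6.2. Plane Curves

Let $\Phi\subset\mathbb C$ be a smooth closed convex curve with positive curvature and unit tangent $t$. Let $X$ be an arc of small length $\delta$, which we may take to be noncircular, and fix $x_0\in X$. Call a position *reversed* if some $y\in\Phi$ satisfies

$$|\alpha x_0-y|\le3\delta,\qquad|At(x_0)+t(y)|\le\tfrac12.$$

The half-turn about $x_0$ is reversed.

At a reversed position, $\pi\circ\alpha$ reverses the orientation of $X$ and stretches lengths by at most a factor of two. Put $y'=\pi(\alpha x_0)$. The rotation computed by ICP is the phase of $\sum_{i<l}(y_i-y_l)\overline{(x_i-x_l)}$. Each nonzero term has the phase $-t(y')\overline{t(x_0)}+O(\delta)$. Thus $A_+t(x_0)=-t(y')+O(\delta)$. The barycenter rule gives $|\alpha_+x_0-y'|\le3\delta$. So the next position is almost surely reversed again.

An exact fit preserves the orientation of the arc, because the curvature is positive. Hence the compact set of reversed positions contains no exact fit.

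**Proposition 8.** *There is a surface satisfying the assumptions of Theorem 4, and an initial position, for which the expected time to reach a fixed neighborhood of the exact fit is at least $\exp(ck)$ for all large $k$. On every smooth closed convex plane curve of positive curvature, every sufficiently short arc has initial positions from which resampled ICP almost surely stays away from all exact fits, for all $k\ge2$.*

## 7. Conclusion and Future Research

For a connected scan of a smooth closed surface which cannot slide along itself, ICP with sufficiently large fresh samples converges globally. For generic surfaces and exact data, so do gradient descent and the regularized point-to-plane iteration. Wrong local minimizers delay these algorithms but cannot stop them. For ICP, the sample size acts like an inverse temperature: the delay is at most exponential in $k$, and on some surfaces it is exponential.

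Our constants come from compactness and may be very large. Explicit bounds in terms of curvature and asymmetry remain open. The proofs also suggest drawing samples on purpose from small patches or from the intersection curve, which might shorten the delay. Outliers, rejection of point pairs, partial overlap of two scans and models with sharp edges are not covered here.
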